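\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{\textbf{Selective Forgetting in Online Learning:\\ The Price of Many Discount Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted online learning admits regret bounds that depend on the effective amount $H$ of remembered data, and not on the elapsed time. Zhang, Bombara and Yang (2024) proved such bounds for arbitrary time-varying discount factors, each applied to the entire history. We determine what remains when every observation carries its own discount factor, taken from a known list of $K$ values and announced before the prediction. For geometrically spaced memory lengths and $K\leq H$, the minimax regret on a bounded domain is $\Theta(\sqrt{KH})$, which is linear in $H$ when $K=H$. On an unbounded domain, with well-separated memory lengths and regret $\eps\sqrt H$ at the origin, the optimal regret against $u$ is $(1+o(1))\norm{u}\sqrt{2KH\log(\sqrt K\norm{u}/\eps)}$. Both rates are attained by $K$ learners that never communicate. The lower bounds come from an adversary that uses forgetting to run a binary counter.

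We then study observations with expiry dates. If each date is announced on arrival, the minimax regret is $\Theta(H)$. If the schedule is known from the start, we show that $O(\sqrt H\log H)$ is achievable for every schedule, however long.
\end{abstract}

\section{Introduction}

A learner that runs for a long time has to forget, but its data rarely go stale at a single pace. Consider a model of travel times in a city. A trip recorded during an accident is misleading within an hour, one recorded during roadworks stays relevant for weeks, and an ordinary trip is useful for years. All of them are evidence about the same model. It is natural to label each observation with its own discount factor, and to ask for low regret on the weighted sample that is currently remembered.

When the entire history is discounted together, there is a sharp theory. Zhang, Bombara and Yang \cite{zby} study \emph{Online Convex Optimization} (OCO) with an expert who picks an arbitrary discount factor in every round. They obtain regret $O(D\sqrt{V_T})$ on a domain of diameter $D$, where $V_T$ is the discounted gradient variance. On unbounded domains, their leading term is $\norm{u}\sqrt{V_T\log(\norm{u}/\eps)}$. These bounds have no explicit dependence on $T$, which makes them suitable for lifelong learning. The underlying \emph{rescaling trick} uses one structural fact: the ratio between the weights of two past observations never changes.

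We ask how far these guarantees extend once the expert can forget some observations faster than others. With $K$ discount factors one can always keep $K$ separate learners, at the cost of a factor $\sqrt K$. This looks wasteful, since all the data are compared with the same $u$ and the order of forgetting is known. Our main finding is that the cost is unavoidable.
\begin{quote}
In the worst case, nothing is gained by pooling data that are forgotten on well-separated time scales.
\end{quote}

\subsection{Contribution}

Let $H$ bound the effective number of remembered observations at all times.
\begin{itemize}
\item Section~\ref{sec:main} determines the price of $K$ discount factors. On a bounded domain, the minimax regret is $\Theta(D\sqrt{KH})$ as soon as consecutive memory lengths differ by a factor of two (Theorem~\ref{thm:bounded}). In particular, no bound that depends only on $H$ can be sublinear.

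On an unbounded domain, $K$ \emph{multiplies} the logarithmic price of comparator adaptivity. Separate learners are optimal there including the leading constant (Theorem~\ref{thm:main}). Both theorems follow from one construction, which we call the \emph{counter trick}.

\item Section~\ref{sec:schedule} shows that advance knowledge can remove the obstruction. Our lower bounds also hold for observations that count fully until an expiry date. However, if all arrival and expiry dates are known at the start, the regret drops from $\Theta(DH)$ to $O(D\sqrt H\log H)$, for any number of distinct lifetimes (Theorem~\ref{thm:schedule}).
\end{itemize}

\subsection{Related work}

\paragraph{Discounting} Discounted regret is treated in \cite[Section~2.11]{cbl} and \cite{cz,kp,cgls}, and our starting point is \cite{zby}. The closest recent results concern an \emph{unknown} shared factor $\lambda$. Yang, Yang and Zhang \cite{yyz1} obtain $O(\sqrt{\log T/(1-\lambda)})$ simultaneously over an interval of factors. The follow-up \cite{yyz2} covers every weight that decreases with age, by writing discounted regret as an average of interval regrets. Our weights are known, but an old observation may outweigh a recent one, so that decomposition does not apply.

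\paragraph{Time selection} Arbitrary weights can be handled by time selection functions \cite{bm}. With one function per evaluation time, the regret acquires a factor $\sqrt{\log T}$, which is the kind of dependence that \cite{zby} avoids. For lower bounds, forgetting the fastest few of $K$ kinds of data is a threshold operation. The classical argument for thresholds \cite{lit,bps} therefore points to the rate $\sqrt{H\log K}$. Our bound is exponentially larger in its dependence on $K$. We know of no earlier lower bound for observation-specific discount factors.

\paragraph{Adaptivity} The logarithmic price of comparator adaptivity goes back to \cite{sm}, and \cite{zcp} gives the optimal constant $\sqrt2$ for a single undiscounted stream. Our batches use the rare-event argument of these works, and our baseline uses the potential of \cite{zcp}. The new step in the lower bound is to make the $K$ costs add up. Section~\ref{sec:schedule} borrows expert-dependent learning rates from \cite{gsv,bdhn}, and adapts the breadth-first layering that Gy\'arf\'as \cite{gy} used to color overlap graphs.

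\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm, $[a:b]$ for $\{a,\ldots,b\}$, and $\log$ for the natural logarithm. The domain $\X\subset\R^d$ is closed and convex, and $\Pi_\X$ is the projection onto it. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

\section{Many discount factors}\label{sec:main}

\paragraph{Setting} There are $K$ \emph{sources} with known \emph{memory lengths} $0<h_1<\cdots<h_K$. Round $t$ proceeds as follows.
\begin{enumerate}
\item The expert either announces a source $k_t\in[1:K]$, or declares the round \emph{idle}, in which case the round ends.\footnote{An idle round can be replaced by a zero loss from one extra source with discount factor $0$. This changes $H_T$ by at most $1$.}
\item The player predicts $x_t\in\X$.
\item The environment picks a convex loss $l_t$ and reveals $g_t\in\partial l_t(x_t)$, with $\norm{g_t}\leq1$.
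\end{enumerate}
At time $T\geq t$, the observation of round $t$ has weight
\[
w_{T,t}=e^{-(T-t)/h_{k_t}}\quad\text{(\emph{discounting})},\qquad\text{or}\qquad w_{T,t}=\mathbf 1[T-t<h_{k_t}]\quad\text{(\emph{expiry})}.
\]
Idle rounds have weight zero. Discounting is our main model, in which source $k$ has discount factor $e^{-1/h_k}$. As in \cite{zby}, define the regret, the effective horizon and the gradient variance by
\[
\reg_T(u)=\sum_{t\leq T}w_{T,t}\,[l_t(x_t)-l_t(u)],\qquad H_T=\sum_{t\leq T}w_{T,t}^2,\qquad V_T=\sum_{t\leq T}w_{T,t}^2\norm{g_t}^2\leq H_T.
\]
An \emph{instance} is a sequence of announcements and losses. It is \emph{$H$-bounded} if $H_T\leq H$ at all times.

Our lower bounds use linear losses and are stated for deterministic algorithms. They extend to the expected regret of a randomized algorithm on a fixed instance, by replacing each prediction with its mean.

\subsection{Preliminary}

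The baseline keeps one learner for each source, and shows it only the data of that source.

\begin{proposition}[Separate learners]\label{prop:upper}
Consider discounting with any $h_1,\ldots,h_K$.
\begin{itemize}
\item[(a)] If $\X$ has diameter $D$, there is an algorithm with $\reg_T(u)\leq\frac32D\sqrt{KV_T}$ for all $T$ and $u\in\X$.
\item[(b)] If $\X=\R^d$ and $\eps>0$, there is an algorithm such that for all $T$ and $u$,
\[
\reg_T(u)\leq\eps\sqrt{H_T}+\norm{u}\sqrt{KH_T}\left(4+\sqrt{2\log\left(1+\sqrt K\norm{u}/\eps\right)}\right).
\]
\end{itemize}
\end{proposition}

This is an assembly of known tools. The factor $\sqrt K$ comes from adding $K$ worst cases, as if one comparator could be bad for all the learners at the same moment. We now show that an adversary can arrange this against any algorithm.

\subsection{Counter trick}

The adversary plays \emph{batches} of $n$ observations from a single source. In each batch it can force one of two outcomes, although it cannot choose which.
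\begin{itemize}
\item A \emph{losing} batch: the player does a little worse than the origin.
\item A \emph{drifting} batch: the gradients strongly favor the comparator $u$, and the player gains little from them.
\end{itemize}
Many losing batches give large regret against the origin, and many drifting batches give large regret against $u$. The difficulty is that a mixture can cancel.

Forgetting separates the two kinds. The adversary sweeps through the sources from the shortest memory to the longest, skipping those that already hold a losing batch. It continues as long as the new batches drift. When a batch loses, the adversary waits until all faster sources are forgotten, and starts again. This pause keeps the new losing batch and erases every drifting one. It also erases the losing batches of the faster sources, so their number can decrease. Progress is measured differently: read as a binary number, the set of sources holding a losing batch strictly increases. Hence some sweep must run to completion.

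Just before that sweep, only losing batches are remembered, so there are few of them. Just after it, almost every source holds a drifting batch. The quantitative statement is as follows.

\begin{lemma}[Counter]\label{lem:counter}
Let $n,s$ be positive integers and $\theta\in(0,1/10]$. Suppose that a simple random walk from $0$, stopped at $\pm s$, is at $+s$ after $n$ steps with probability at least $p>0$. Put $\kappa=\log(2/(\theta p))$ and $h_0=K^2n$, and assume
\begin{equation}\label{eq:sep}
h_k\geq(4\kappa/\theta)\,h_{k-1},\qquad k\in[1:K].
\end{equation}
Consider discounting or expiry, and let $0,u\in\X$ with $u\neq0$. For every algorithm and every $B>0$, there is an instance of length $T\leq h_K$, with total weight at most $(1+\theta)Kn$ at all times, on which either $\reg_{t}(0)>B$ for some $t\leq T$, or
\[
\reg_T(u)\geq(1-7\theta)\norm{u}Ks-\frac{2B}{\theta p}.
\]
\end{lemma}

Here the total weight at time $T$ is $\sum_tw_{T,t}$, which is at least $H_T$.

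\subsection{Main result}

We first take $p$ constant, which gives the bounded case.

\begin{theorem}\label{thm:bounded}
There is an absolute constant $c>0$ with the following property. Let $\X$ have diameter $D\in(0,\infty)$, let $10\leq K\leq H$, and suppose that $h_1\geq H$ and $h_{k+1}\geq2h_k$ for all $k<K$. Consider discounting or expiry.
\begin{itemize}
\item[(a)] For every algorithm, there are an $H$-bounded instance, a time $T\leq h_K$ and $u\in\X$ such that
\[
\reg_T(u)\geq cD\sqrt{KH}.
\]
\item[(b)] There is a fixed periodic sequence of sources, known to the player, on which every algorithm suffers the same regret for some losses with $V_t\leq H$ at all times.
\end{itemize}
\end{theorem}

Taking $p$ small gives the comparator adaptive case, with its exact constant.

\begin{theorem}[Main result]\label{thm:main}
For every $\zeta\in(0,1)$ there is $C_\zeta>1$ with the following property. Let $\X=\R^d$, $K\geq1$, $\eps>0$ and $u\in\R^d$, with $\Gamma:=\sqrt K\norm{u}/\eps\geq C_\zeta$. Let $H/K$ exceed a threshold that depends only on $\zeta$ and $\Gamma$. Suppose that $h_1/(KH)$ and all ratios $h_{k+1}/h_k$ are at least $C_\zeta\log\Gamma$.

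Under discounting or expiry, if an algorithm guarantees $\reg_T(0)\leq\eps\sqrt H$ at all times on all $H$-bounded instances, then at some time on some $H$-bounded instance,
\[
\reg_T(u)\geq(1-\zeta)\norm{u}\sqrt{2KH\log\Gamma}.
\]
\end{theorem}

We make four comments on these results.
\begin{itemize}
\item Under discounting, Theorem~\ref{thm:bounded} matches Proposition~\ref{prop:upper}(a) up to a constant. Theorem~\ref{thm:main} matches Proposition~\ref{prop:upper}(b) up to a factor that tends to $1$ as $\zeta\to0$ and $\Gamma\to\infty$.
\item With $K=H$, the regret is $\Omega(DH)$ on an instance of total weight at most $H$. The weighted average regret thus stays bounded away from zero, however much data is remembered.
\item The gradient adaptive bound $O(D\sqrt{V_T})$ of \cite{zby} loses a factor $\sqrt K$ even when the sources simply take turns. This does not come from an unknown scale, since every nonzero gradient in the construction has norm in $[0.9,1]$.
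\item For the dyadic list $h_k=2^{k-1}H$, the hard instance has length at most $2^{K-1}H$. Under expiry, a length exponential in $K$ is necessary (Remark~\ref{rem:length}). The obstruction therefore concerns guarantees that are meant to last indefinitely.
\end{itemize}

\section{Forgetting on a known schedule}\label{sec:schedule}

The counter decides when to pause by looking at the player's behavior. Theorem~\ref{thm:bounded}(b) hides these decisions in zero gradients, which keeps $V_T$ small but makes $H_T$ large. This leaves room for a bound in terms of $H_T$ when the schedule is known. We prove such a bound under expiry.

\subsection{Preliminary}

Give each observation $t$ an arbitrary positive integer lifetime $\tau_t$. The \emph{live set} at time $T$ is $A_T=\{t:t\leq T<t+\tau_t\}$. Then $\reg_T$ is the ordinary regret on $A_T$, and $H_T=|A_T|$. The \emph{schedule} consists of the non-idle rounds and their lifetimes.

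Suppose first that $\tau_t$ is announced only in round $t$. By Theorem~\ref{thm:bounded}(a) with $K=H\geq10$, the minimax regret on $H$-bounded instances is $\Theta(DH)$, the upper bound being trivial.

\paragraph{Nesting and crossing} One kind of schedule is easy. Suppose that any two life intervals are nested or disjoint. Then $A_T$ evolves as a stack, and the player can run gradient descent and undo a step whenever its observation expires. The difficulty comes from intervals that \emph{cross}, meaning that an observation arrives during the life of an earlier one and outlives it. A sweep of the counter consists of such crossings.

\subsection{Main result}

\begin{theorem}\label{thm:schedule}
Let $\X$ have diameter $D$. For every finite or infinite schedule, there is a deterministic algorithm, depending on the schedule, such that for all losses, all $T$ and all $u\in\X$,
\[
\reg_T(u)=O\left(D\sqrt{H_T}\,\log(2+H_T)\right).
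\]
\end{theorem}

The bound depends neither on $T$ nor on the number of distinct lifetimes. It is within a logarithmic factor of the $\Omega(D\sqrt{H_T})$ lower bound that holds without any forgetting.

The proof confines the crossings. If at most $H$ observations are ever live, we divide them into two families, each of which is a stack of \emph{groups} of size $O(H^2)$. A group has only $O(H^2)$ different live subsets, so we can hedge over all of them. A stack may contain $H$ groups, however, and paying a square root for each would again give linear regret. We therefore prove a quadratic guarantee for each group, with a cost proportional to its \emph{current} number of live observations. Guarantees of this form telescope along a stack.

\section{Conclusion}

The horizon-free guarantees of \cite{zby} allow the pace of forgetting to change arbitrarily over time. We showed that letting it differ between observations costs a factor $\sqrt K$ for $K$ well-separated rates, and that separate learners are then optimal. Under expiry, knowing the schedule reduces this cost to at most a logarithm of $H_T$.

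Three questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:schedule} is needed, or what the analogue of that theorem is under discounting. Our lower bounds also do not determine the price of many discount factors that lie close together.

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:main} proves the upper and lower bounds for $K$ sources. Appendix~\ref{app:schedule} constructs the algorithm for a known schedule.

\section{Detail of Section~\ref{sec:main}}\label{app:main}

\subsection{Separate learners}

We use one published result, \cite[Theorem~2]{zby}. For a single source under discounting, on a domain of diameter at most $D$, projected gradient descent with learning rate $DV_t^{-1/2}$ has regret at most $\frac32D\sqrt{V_T}$ at every time $T$. (No step is taken when $g_t=0$.)

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
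Let $H_T^k$ and $V_T^k$ be the contributions of source $k$ to $H_T$ and $V_T$. For (a), run the cited algorithm for each source, feeding it zero gradients in all other rounds. The regrets add, and $\sum_k\sqrt{V_T^k}\leq\sqrt{KV_T}$.

For (b), fix a source $k$ and let all sums and products range over its rounds. Put $a_t=e^{t/h_k}$, $\hat H=\sum_{t\leq T}a_t^2$ and $\eps'=\eps/\sqrt K$. We may assume $\hat H>0$. We first treat scalar gradients $g_t\in[-1,1]$ by the method of mixtures \cite{rob}. Define
\[
Z_t(\beta)=\prod_{i\leq t}\bigl(1-g_i\tanh(\beta a_i)\bigr),\qquad
y_t=\frac{\eps'\sqrt{2/\pi}}{a_t}\int_0^\infty\frac{Z_{t-1}(\beta)-Z_{t-1}(-\beta)}{2}\tanh(\beta a_t)\frac{d\beta}{\beta^2}.
\]
The integrand is bounded near $0$ and is $O(\beta^{-2})$ at infinity, so $y_t$ is finite. Telescoping gives
\[
-\sum_{t\leq T}a_tg_ty_t=\eps'\sqrt{2/\pi}\int_0^\infty\left(\frac{Z_T(\beta)+Z_T(-\beta)}2-1\right)\frac{d\beta}{\beta^2}.
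\]
By convexity, $e^{-gv}\leq\cosh v-g\sinh v$ for $|g|\leq1$. Hence $1-g\tanh v\geq e^{-gv-v^2/2}$. With $z=|\sum_{t\leq T}a_tg_t|/\sqrt{\hat H}$, the right side above is therefore at least $\eps'\sqrt{\hat H}F(z)$, where
\[
F(z)=\sqrt{2/\pi}\int_0^\infty\left(\cosh(\beta z)e^{-\beta^2/2}-1\right)\frac{d\beta}{\beta^2}.
\]
Gaussian integration gives $F(0)=-1$, $F'(0)=0$ and $F''(z)=e^{z^2/2}$, so $F$ is the potential of \cite{zcp}.

For $r\geq0$, put $z_r=1+\sqrt{2\log(1+r/\eps')}$. Since $F'(z_r)\geq e^{(z_r-1)^2/2}\geq r/\eps'$, the concave function $rz-\eps'F(z)$ attains its maximum over $z\geq0$ in $[0,z_r]$. Using $F\geq-1$, we get
\[
\sum_{t\leq T}a_tg_t(y_t-r)\leq\sqrt{\hat H}\,\bigl(rz-\eps'F(z)\bigr)\leq\sqrt{\hat H}\,(\eps'+rz_r).
\]
Multiplying by $e^{-T/h_k}$ replaces $a_t$ with $w_{T,t}$ and $\hat H$ with $H_T^k$.

In $\R^d$ we use the polar decomposition of \cite{co}. Let $d_t$ be the output of the algorithm from (a) on the unit ball. Feed $\inner{g_t}{d_t}$ to the scalar learner, and predict $x_t=y_td_t$. Writing $u=re$ with $\norm e=1$,
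\[
\inner{g_t}{x_t-u}=\inner{g_t}{d_t}(y_t-r)+r\inner{g_t}{d_t-e}.
\]
Thus source $k$ contributes at most $\sqrt{H_T^k}\,(\eps'+rz_r+3r)$. Summing over $k$ and applying Cauchy--Schwarz proves (b).
\end{proof}

\subsection{Analysis of the counter}

\begin{proof}[Proof of Lemma~\ref{lem:counter}]
All losses are linear, with gradients parallel to $u$. We identify vectors with their coordinate in this direction, so the comparator is the number $U=\norm u$. Put $\delta=B/(\theta K)$. Note that $\kappa\geq2$, and that Eq.\eqref{eq:sep} implies $h_k\geq4h_{k-1}$.

\medskip\noindent\textbf{Step 1: batches.}
A batch of source $k$ occupies $Kn$ consecutive rounds, starting at some round $t_0$. The $n$ rounds with $t\equiv k\pmod K$ are assigned to source $k$, and the others are idle. If $t$ is the $i$-th assigned round, its gradient is
\[
g_t=-\xi_ie^{-(t-t_0)/h_k}\quad\text{(discounting)},\qquad g_t=-\xi_i\quad\text{(expiry)},
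\]
where $\xi_i\in\{-1,0,1\}$. Let $x_{(i)}$ be the prediction in that round, and put $S=\sum_i\xi_i$ and $L=-\sum_i\xi_ix_{(i)}$. At a time $T$ when the batch is complete, its contribution to $\reg_T(v)$ is
\begin{equation}\label{eq:batch}
\omega\,(L+vS).
\end{equation}
Under discounting, $\omega=e^{-(T-t_0)/h_k}$. Under expiry, $\omega=1$ if the whole batch is live and $\omega=0$ if it has wholly expired. These are the only cases we will need.

We claim that after any history, $\xi_1,\ldots,\xi_n$ can be chosen so that the batch is
\[
\text{\emph{drifting}: }S=s\text{ and }L\geq-\delta/p,\qquad\text{or}\qquad\text{\emph{losing}: }-s\leq S<s\text{ and }L\geq\delta.
\]
To see this, let $\xi_i$ be the increments of the stopped random walk. Since $x_{(i)}$ is determined by $\xi_1,\ldots,\xi_{i-1}$, we have $\mathbb EL=0$. If the claim failed, then $L<-\delta/p$ on an event of probability at least $p$, and $L<\delta$ elsewhere. This would give $\mathbb EL<0$. The adversary always chooses a batch of one of these two kinds.

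\medskip\noindent\textbf{Step 2: the instance.}
Start with $\calC=\emptyset$. A \emph{sweep} plays one batch for each source $k\notin\calC$, in increasing order of $k$. At the first losing batch, say of source $k$, the sweep \emph{stops at $k$}, and the adversary does the following.
\begin{enumerate}
\item It sets $\calC\leftarrow(\calC\setminus[1:k-1])\cup\{k\}$.
\item It pauses for $\lceil\kappa h_{k-1}\rceil$ idle rounds. At the end of the pause, all batches of sources below $k$ are declared \emph{retired}.
\item It starts a new sweep.
\end{enumerate}
The instance ends when a sweep finishes without stopping. Call a batch \emph{current} if it has started and is not retired. By induction, at the start of each sweep the current batches are exactly one losing batch for each $k\in\calC$. In particular, no source ever has two current batches.

For $j\in[1:K]$, let $N_j=\sum_{i\in\calC,\,i\geq j}2^{i-j}$. A stop at a source $k\geq j$ increases $N_j$ by at least $1$, and a stop below $j$ leaves it unchanged. So there are fewer than $2^{K-j+1}$ stops at sources $k\geq j$, and the instance is finite. Let $T_0$ be the time just before the last sweep, and let $T$ be the final time.

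\medskip\noindent\textbf{Step 3: retired batches are light.}
A batch of source $j$ is retired by a pause of length at least $\kappa h_j$, and different batches of that source are retired by different pauses. Therefore, in the $i$-th most recently retired batch of source $j$, every observation has weight at most $e^{-i\kappa}$, and $\omega\leq e^{-i\kappa}$. Under expiry these quantities are zero. Moreover,
\begin{equation}\label{eq:retired}
\sum_{i\geq1}e^{-i\kappa}\leq2e^{-\kappa}=\theta p.
\end{equation}
Adding the current batches, the total weight never exceeds $(1+\theta)Kn$.

\medskip\noindent\textbf{Step 4: current batches are heavy.}
Consider a batch of source $k$ that is current at time $T_0$ or $T$. Each sweep lasts at most $h_0$ rounds, so a batch from the last sweep has age at most $h_0$.

Otherwise the batch stopped its own sweep, and all later stops were below $k$. Those stops leave $\calC\cap[k:K]$ unchanged, so together they increase $N_j$ by at most $2^{k-j}-1$ for each $j\leq k$. Including its own stop, the batch has seen at most $2^{k-j}$ stops at source $j$, and at most $2^{k-1}+1\leq2^k$ sweeps. In both cases its age is at most
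\[
2^kh_0+\sum_{j=1}^k2^{k-j}(\kappa+1)h_{j-1}\leq2h_{k-1}+2(\kappa+1)h_{k-1}\leq4\kappa h_{k-1}\leq\theta h_k,
\]
where we used $h_{j-1}\leq4^{j-k}h_{k-1}$. Hence $\omega\in[1-\theta,1]$ in both models. The same computation with the counts from Step~2 gives $T\leq2h_{K-1}+4(\kappa+1)h_{K-1}\leq h_K$.

\medskip\noindent\textbf{Step 5: the regret.}
Every batch has $L\geq-\delta/p$ and $S\geq-s$. By Eq.\eqref{eq:retired}, the retired batches contribute at least $-\theta K\delta$ to $\sum\omega L$, and at least $-\theta Ks$ to $\sum\omega S$.

Let $m=|\calC|$ during the last sweep. If $\reg_{T_0}(0)>B$, we are done. Otherwise Eq.\eqref{eq:batch} gives
\[
(1-\theta)m\delta-\theta K\delta\leq\reg_{T_0}(0)\leq B=\theta K\delta,
\]
so $m\leq\frac52\theta K$. At time $T$, there are $m$ current losing batches and $K-m$ current drifting batches. Thus
\[
\sum\omega S\geq s\bigl[(1-\theta)(K-m)-m-\theta K\bigr]\geq(1-7\theta)Ks,\qquad
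\sum\omega L\geq-\frac{K\delta}p-\theta K\delta\geq-\frac{2B}{\theta p}.
\]
Substituting into $\reg_T(u)=\sum\omega(L+US)$ completes the proof.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Translate $\X$ so that it contains $0$ and a point $u$ with $\norm u=D$. Set
\[
K'=\lfloor K/10\rfloor,\qquad s=\left\lfloor\sqrt{H/(3K')}\right\rfloor\geq1,\qquad n=2s^2,\qquad\theta=1/14.
\]
The walk reaches $\pm s$ after $s^2$ steps in expectation. By Markov's inequality and symmetry, we can take $p=1/4$. Then $4\kappa/\theta=56\log112<2^9$.

We use only the $K'$ sources with indices $K'+9j$, $j\in[1:K']$. They satisfy Eq.\eqref{eq:sep}, because $K'^2n\leq K'H\leq2^{K'-1}h_1\leq h_{K'}$. The total weight in Lemma~\ref{lem:counter} is at most $3K's^2\leq H$. Apply the lemma with $B=DK's/226$. Either the regret against $0$ exceeds $B$, or
\[
\reg_T(u)\geq DK's/2-112B=B.
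\]
Since $K'\geq K/20$ and $s\geq\frac12\sqrt{H/(3K')}$, this proves (a).

For (b), let the $K'$ selected sources take turns, with the $j$-th one assigned to all rounds $t\equiv j\pmod{K'}$. Every non-idle round of the construction agrees with this sequence. Given an algorithm for the periodic sequence, apply the construction to it while presenting each idle round as a zero loss. These rounds change neither the regret nor $V_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\theta=\zeta/20,\qquad n=\left\lfloor\frac{H}{(1+\theta)K}\right\rfloor,\qquad z=\sqrt{2(1-\theta)\log\Gamma},\qquad s=\lceil z\sqrt n\rceil.
\]
Let $W_i$ be a simple random walk. By symmetry, the stopped walk ends at $+s$ with probability
\[
\tfrac12\,\mathbb P\Bigl(\max_{i\leq n}|W_i|\geq s\Bigr)\geq\mathbb P(W_n\geq s).
\]
As $n\to\infty$, the right side tends to the standard Gaussian tail at $z$. This tail is at least $\frac{z}{(1+z^2)\sqrt{2\pi}}\Gamma^{-(1-\theta)}$, which exceeds $2/\Gamma$ if $C_\zeta$ is large enough. For large $H/K$ we can therefore take $p=1/\Gamma$, and we also have $n\geq(1-\theta)H/K$.

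Now $K^2n\leq KH$, and $4\kappa/\theta=(4/\theta)\log(2\Gamma/\theta)\leq C_\zeta\log\Gamma$ for large $C_\zeta$. So Eq.\eqref{eq:sep} holds. Apply Lemma~\ref{lem:counter} with $B=\eps\sqrt H$. The instance is $H$-bounded, so the first alternative is excluded. Since $Ks\geq(1-\theta)\sqrt{2KH\log\Gamma}$ and $B/p=\norm u\sqrt{KH}$,
\[
\reg_T(u)\geq\norm u\sqrt{KH}\left[(1-8\theta)\sqrt{2\log\Gamma}-2/\theta\right].
\]
For large $C_\zeta$, the bracket is at least $(1-\zeta)\sqrt{2\log\Gamma}$.
\end{proof}

\section{Detail of Section~\ref{sec:schedule}}\label{app:schedule}

\subsection{A quadratic guarantee}

We first work without constraints. For a finite set $A$ of observations and predictions $y_t\in\R^d$, define
\[
S(A)=\sum_{t\in A}g_t,\qquad E_y(A)=\sum_{t\in A}\inner{g_t}{y_t}+\frac12\norm{S(A)}^2.
\]
Completing the square shows that for all $\eta>0$ and $u\in\R^d$,
\begin{equation}\label{eq:dual}
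\sum_{t\in A}\inner{g_t}{\eta y_t-u}\leq\eta E_y(A)+\frac{\norm u^2}{2\eta}.
\end{equation}
If $A$ is partitioned into $A^1,\ldots,A^b$, some of them possibly empty, then Cauchy--Schwarz gives
\begin{equation}\label{eq:union}
E_{by}(A)\leq b\sum_{j=1}^bE_y(A^j).
\end{equation}
All guarantees below hold for every sequence with $\norm{g_t}\leq1$.

\begin{lemma}[Few sets]\label{lem:few}
Let $\calF$ be a finite family of sets of rounds, each of size at most $m$, and let $\ell\geq\max\{1,\log(m|\calF|)\}$. There is an online strategy with $E_y(A)\leq36\ell m$ for all $A\in\calF$. Besides $m$ and $\ell$, it only needs to know in round $t$ which sets contain $t$.
\end{lemma}

\begin{proof}
If $m<36\ell$, predict $0$, so that $E_y(A)\leq m^2/2\leq18\ell m$. Otherwise, consider the radii $r_k=2^k\sqrt{\ell m}$, $k\geq0$, that are at most $m/6$. There are between $1$ and $m$ of them. Put $\eta_k=\ell/r_k^2\leq1/m$.

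For each pair $(A,k)$, run projected gradient descent on the rounds of $A$, in the ball of radius $r_k$, starting from $0$ with learning rate $r_k/\sqrt m$. By the standard analysis, its iterates $z_t^{A,k}$ have regret at most $r_k\sqrt m\leq r_k^2$. That is,
\begin{equation}\label{eq:base}
\sum_{t\in A}\inner{g_t}{z_t^{A,k}}\leq r_k^2-r_k\norm{S(A)}.
\end{equation}
Each pair also has a weight $q$, initially $1$. In round $t$, with sums over the pairs such that $t\in A$, set
\[
\bar y_t=\frac{\sum q\eta_kz_t^{A,k}}{\sum q\eta_k},\qquad v=\eta_k\inner{g_t}{\bar y_t-z_t^{A,k}},\qquad q\leftarrow q\,e^{v-\ell/m}.
\]
The other weights are unchanged, and $\bar y_t=0$ if no set contains $t$. We have $|v|\leq1/3$ and, before the update, $\sum qv=0$. Since a weighted variance is at most the second moment,
\[
\sum qv^2\leq\frac1m\sum q\eta_k\norm{\bar y_t-z_t^{A,k}}^2\leq\frac1m\sum q\eta_kr_k^2=\frac\ell m\sum q.
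\]
By $e^v\leq1+v+v^2$, the total weight never increases. So each weight is at most $m|\calF|\leq e^\ell$. For each pair, the sum of $v$ over the rounds of $A$ is therefore at most $\ell+|A|\ell/m\leq2\ell$. Dividing by $\eta_k$ and adding Eq.\eqref{eq:base} gives
\[
\sum_{t\in A}\inner{g_t}{\bar y_t}\leq3r_k^2-r_k\norm{S(A)}.
\]
If $\norm{S(A)}\geq6r_0$, some available radius lies in $(\norm{S(A)}/12,\norm{S(A)}/6]$, because $\norm{S(A)}\leq m$. For this radius the right side is at most $-\norm{S(A)}^2/24$. Otherwise, $k=0$ gives at most $3\ell m-\norm{S(A)}^2/6$. In both cases $y_t=12\bar y_t$ satisfies the claim.
\end{proof}

\subsection{Decomposing a schedule}

Associate with observation $t$ the open interval $I_t=(t-\frac12,\,t+\tau_t-\frac12)$. For an integer $T$, we have $t\in A_T$ exactly when $T\in I_t$. For a set $Q$ of observations, write $Q_T=Q\cap A_T$, and call $\sup_T|Q_T|$ its \emph{load}. If $x\in I_t$, then $\lfloor x+\frac12\rfloor\in I_t$. So the load also bounds the number of intervals of $Q$ through any real point.

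\begin{lemma}[Load classes]\label{lem:classes}
Any set $Q$ of observations can be partitioned into $Q^0,Q^1,\ldots$ such that $Q^j$ has load at most $2^{j+2}$, and $Q^j_T=\emptyset$ whenever $|Q_T|<2^j$.
\end{lemma}

\begin{proof}
Put $t$ in $Q^j$ if the minimum of $|Q_T|$ over the integers $T\in I_t$ lies in $[2^j,2^{j+1})$. The second property is immediate. For the first, call an integer time $T'$ \emph{light} if $|Q_{T'}|<2^{j+1}$. The interval of any $t\in Q_T^j$ contains both $T$ and a light time. Hence it contains the last light time at or before $T$, or the first one at or after $T$. Each of these two times lies in fewer than $2^{j+1}$ intervals of $Q$.
\end{proof}

\begin{lemma}[Two stacks of groups]\label{lem:groups}
Let $Q$ have load at most $H$, where $H\geq1$. There are finite sets $P_0\subset P_1\subset\cdots$ of non-integer reals, and a \emph{generation} $i\geq0$ for each $t\in Q$, with the following properties. Call the components of $\R\setminus P_i$ the \emph{$i$-cells}.
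\begin{itemize}
\item[(a)] Every interval of generation $i$ lies in an $i$-cell, and each $i$-cell contains at most $3H^2$ of them.
\item[(b)] An interval of generation at most $i-2$ either contains a given $i$-cell or is disjoint from it.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_0=\emptyset$. Obtain $P_{i+1}$ from $P_i$ by adding the point $i+\frac54$ and the endpoints of all intervals of $Q$ that meet $P_i$. The generation of $t$ is the least $i$ such that $I_t$ meets $P_{i+1}$. It exists because $t+\frac14\in I_t\cap P_t$.

An interval of generation $i$ avoids $P_i$, so it lies in an $i$-cell $J$. We count the points of $P_{i+1}$ in $J$. An interval that meets $P_i$ and has an endpoint in $J$ must contain an endpoint of $J$, and its other endpoint lies outside $J$. There are at most $2H$ such intervals, so $|P_{i+1}\cap J|\leq2H+1$. Every interval of generation $i$ in $J$ contains one of these points. Their number is at most $H(2H+1)\leq3H^2$, which proves (a).

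An interval of generation at most $i-2$ meets $P_{i-1}$. Both of its endpoints are then in $P_i$, which proves (b).
\end{proof}

\subsection{Analysis of the algorithm}

\begin{lemma}\label{lem:load}
Let $Q$ have a known schedule and load at most $H$, where $H\geq1$. There is an online strategy on the rounds of $Q$ such that for all $T$,
\[
E_y(Q_T)\leq\rho(H)\,|Q_T|,\qquad\rho(H):=576\,(1+\log_2H)\log(24H^3).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:groups}. A \emph{group} $G$ consists of the observations of one generation $i$ that lie in one $i$-cell.

\medskip\noindent\textbf{Inside a group.}
Partition $G$ by Lemma~\ref{lem:classes}. Only classes with $2^j\leq H$ can be nonempty, and there are at most $1+\log_2H$ of these. Since $|G|\leq3H^2$, each class has at most $6H^2$ distinct nonempty live sets $G_T^j$. Apply Lemma~\ref{lem:few} to this family, with $m=2^{j+2}\leq4H$ and $\ell=\log(24H^3)$.

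At time $T$, a class with $2^j>|G_T|$ has no live observation and contributes zero. The bounds for the other classes sum to at most $288\ell|G_T|$. By Eq.\eqref{eq:union}, we obtain a strategy $y^G$ with
\begin{equation}\label{eq:group}
E_{y^G}(G_T)\leq\tfrac12\rho(H)\,|G_T|\qquad\text{for all }T.
\end{equation}

\noindent\textbf{Along a stack.}
Let $G$ be the group of generation $i$ in the $i$-cell $J$. Let $\sigma_G$ be the sum of $g_{t'}$ over all $t'\in Q$ of generations $i-2,i-4,\ldots$ with $I_{t'}\supset J$. Any such $t'$ precedes every $t\in G$, because $t\in J\subset I_{t'}$ and $t\neq t'$. So we may predict
\[
y'_t=y_t^G-\sigma_G,\qquad t\in G.
\]
Fix a time $T$ and a parity, and let $A$ be the set of observations in $Q_T$ whose generation has that parity. For each $i$ of this parity, let $G(i)$ be the group in the $i$-cell containing $T$, and put $S_i=S(G(i)_T)$. The sets $G(i)_T$ partition $A$. By Lemma~\ref{lem:groups}(b), an interval of generation at most $i-2$ contains $T$ exactly when it contains that whole cell. Hence $\sigma_{G(i)}=S_{i-2}+S_{i-4}+\cdots$. The cross terms in $\norm{\sum_iS_i}^2$ now cancel, and Eq.\eqref{eq:group} gives
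\begin{align*}
E_{y'}(A)&=\sum_i\Bigl[\sum_{t\in G(i)_T}\inner{g_t}{y_t^{G(i)}}-\inner{S_i}{\sigma_{G(i)}}\Bigr]+\frac12\Bigl\|\sum_iS_i\Bigr\|^2\\
&=\sum_iE_{y^{G(i)}}\bigl(G(i)_T\bigr)\leq\tfrac12\rho(H)\,|A|.
\end{align*}
Finally, predict $y=2y'$ and apply Eq.\eqref{eq:union} to the two parities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
Assume $0\in\X$ and $D>0$. First consider a set $Q$ of load at most $H$. We impose the constraint by the reduction of \cite{co}. Given the output $y_t$ of Lemma~\ref{lem:load}, predict $x_t=\Pi_\X(\eta y_t)$. Let $\nu_t$ be the unit vector along $\eta y_t-x_t$, or zero if this difference vanishes. Feed the strategy $\tilde g_t=\frac12(g_t+\norm{g_t}\nu_t)$, which has norm at most $1$.

For $u\in\X$, the projection satisfies $\inner{\nu_t}{x_t-u}\geq0$. Also $\inner{\tilde g_t}{\eta y_t-x_t}\geq0$ by Cauchy--Schwarz. Therefore $\inner{g_t}{x_t-u}\leq2\inner{\tilde g_t}{\eta y_t-u}$. With $\eta=D/\sqrt{2\rho(H)H}$, convexity and Eq.\eqref{eq:dual} give
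\begin{equation}\label{eq:fixed}
\sum_{t\in Q_T}[l_t(x_t)-l_t(u)]\leq2\eta\rho(H)H+\frac{D^2}\eta=2D\sqrt{2\rho(H)H}.
\end{equation}

For a general schedule, partition all observations by Lemma~\ref{lem:classes}. Run a separate copy of the above algorithm on each class $Q^j$, with $H=2^{j+2}$. At time $T$, only classes with $2^j\leq H_T$ have live observations. By Eq.\eqref{eq:fixed}, each contributes $O(D2^{j/2}(j+1))$, and these terms sum to $O(D\sqrt{H_T}\log(2+H_T))$.
\end{proof}

\begin{remark}[Length of the hard instance]\label{rem:length}
Suppose that lifetimes are announced on arrival, and that the player knows a horizon $T\geq2$ and a load bound $H\leq T$. In round $t$ it knows which of $A_1,\ldots,A_T$ contain $t$. Lemma~\ref{lem:few} for this family, combined with the reduction above, gives regret $O(D\sqrt{H\log T})$ at all times up to $T$. Under expiry, forcing regret $\Omega(D\sqrt{KH})$ therefore takes $e^{\Omega(K)}$ rounds.
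\end{remark}

\end{document}
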